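# Beating Message Passing Takes Quadratic Communication When Noisy Gaussian Samples Are Split among Many Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract—** A bounded number of bits per sample is enough to recover most of the support of a sparse signal, provided the decoder is given the sampling matrix. This paper asks what happens when each row of the matrix is known only to the sensor that used it. The signal has $n$ i.i.d. sub-Gaussian entries, the matrix and the noise are i.i.d. Gaussian, and the sampling rate and the signal-to-noise ratio (SNR) are fixed and finite. The sensors have unlimited computing power and may interact for any number of rounds. It is shown that, when the samples are split evenly among a sufficiently large constant number of sensors, the communication needed has a sharp threshold at the sampling rate required by approximate message passing (AMP). Above this rate, $O(n)$ bits suffice. Below it, there is a $c>0$ such that every protocol with at most $cn^2$ bits succeeds with exponentially small probability, even where a centralized decoder succeeds. The same threshold governs streaming algorithms whose memory times number of passes is at most $cn^2$.

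## I. INTRODUCTION

Support recovery asks for the set $K=\{i:x_i\neq0\}$ of an unknown $x\in\mathbb R^n$, given the samples

$$y_j=\langle\phi_j,x\rangle+\sigma w_j,\qquad j=1,\dots,m. \tag{1}$$

Reeves and Gastpar [1] studied this task with $m$ and $|K|$ proportional to $n$. They showed that all but a small fraction of $K$ can be found at bounded SNR, and they concluded that a bounded number of bits per sample suffices. Their decoder searches over all supports. They offered its performance as a measure of how far practical algorithms might still be improved.

How much improvement is possible remains open. For Gaussian matrices, the best known efficient method is AMP. There is a range of sampling rates, called the hard phase, in which exhaustive search succeeds and AMP fails. It is conjectured that no efficient algorithm does better than AMP there [4], [7].

The exhaustive decoder also uses a resource that the bit rate per sample does not count: it holds all the vectors $\phi_j$ in one place. We charge for that resource and leave computation free. For i.i.d. sub-Gaussian signals, i.i.d. Gaussian matrices and Gaussian noise of positive variance, we obtain the following.

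- **Beating AMP takes quadratic communication.** Theorem 1 shows that, if each sensor holds a small enough share of the samples, no protocol with $cn^2$ bits can get past a stable fixed point of AMP. It covers support error and squared error, and the number of rounds is unrestricted.
- **The threshold is sharp.** By Theorems 2 and 3, a bounded number of bits per sample suffices above the AMP sampling rate. Below it, with enough sensors, the number of bits per sample must be of order $n$. This is the order needed to send the measurement vectors themselves.
- **The hard phase is provably hard for small memory.** By Corollary 1, a streaming algorithm that succeeds below the AMP rate needs memory times passes of order at least $n^2$. No complexity assumption is used.

Section II sets up the model and reviews earlier work. Section III states the results, and Section IV proves them.

## II. PROBLEM FORMULATION AND RELATED WORK

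The entries of $x$ are independent copies of a variable $X$ with known law, where

$$\mathbb EX^2=1,\qquad \mathbb Ee^{aX^2}<\infty\ \text{ for some }a>0,\qquad \Omega=\mathbb P(X\ne0)\in(0,1).$$

This includes the i.i.d. form of the Gaussian signal class of [1]. The samples are

$$y=\Phi x+\sigma w, \tag{2}$$

where $\sigma>0$, $w\sim\mathcal N(0,I_m)$, and $\Phi\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries. The variables $x,\Phi,w$ are independent. The SNR is $\sigma^{-2}$, and $m/n$ tends to the sampling rate $\rho\in(0,\infty)$.

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### A. Related Work

Reeves and Gastpar [2] sharpened the bounds of [1] and computed the sampling rate that AMP [5], [6] needs for a given support distortion. The optimal centralized squared error is given by the replica formula [3], [4].

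Evidence that AMP cannot be improved has come from restricted families of algorithms. These include first-order methods with a bounded number of iterations [8], convex penalties [9], and low-degree tests in a related sublinear-sparsity regime [10]. Of these, [8] is closest to our result, since it also obtains the AMP error exactly. Here the messages are arbitrary functions of a sensor's data, and their number may grow with $n$.

Communication and memory limits for regression were studied in [11]–[13]. Those bounds hold up to constant or logarithmic factors and concern budgets that are at most about linear in the dimension per machine. Quadratic memory bounds for learning begin with Raz [14]. For real-valued regression they are known for reaching high precision with little or no noise [15], [16], and for nearly square linear systems [17]. To our knowledge, no earlier bound of this kind locates a sharp sampling threshold at fixed SNR.

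The proof borrows several ideas:

- weak Gaussian side information decorrelates a posterior [18];
- centered posterior samples are nearly orthogonal [19];
- differentiating in $\Phi$ relates the signal error to the measurement error [20];
- a set can be replaced by a small Hamming neighborhood [21];
- a progress function can be followed one step at a time [14].

Running AMP over several processors with quantized messages is also known [22]. The contribution of this paper is the converse.

### B. Partial Support Recovery

An estimate $\hat K$ has fractional distortion

$$d(K,\hat K)=\frac{\max\{|K\setminus\hat K|,\ |\hat K\setminus K|\}}{\Omega n}.$$

When both sets have size $\Omega n$, this is the measure used in [1]. An estimate $\hat x$ has squared error $|x-\hat x|^2/n$.

### C. Distributed Estimation

The rows are divided among a fixed number $L$ of sensors. Sensor $l$ holds only its own block $(\Phi_l,y_l)$. The block has $m_l$ rows, with $m_l/n\to\rho_l>0$.

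A *protocol* writes bits on a public board. The current contents determine which sensor writes next and when to stop. Each bit is an arbitrary measurable function of the writer's data, the board, and public or private randomness. The outputs $\hat x$ and $\hat K$ are functions of the final board $\Pi$ and the public randomness. The cost of a protocol is the largest number of bits it can write.

A *streaming algorithm* reads the pairs $(\phi_j,y_j)$ in order, $p$ times, and keeps at most $S$ bits between consecutive pairs. Its updates are arbitrary and may be randomized. Its output is computed from its final state.

## III. RESULTS

### A. Definitions

Let $Y_s=\sqrt s\,X+Z$, where $Z\sim\mathcal N(0,1)$ is independent of $X$. Put

$$M(s)=\mathbb E\big(X-\mathbb E[X|Y_s]\big)^2,\qquad I(s)=I(X;Y_s).$$

The function $M$ is continuous, is smooth on $(0,\infty)$, and decreases strictly to zero. Also $I'=M/2$ [23]. The best support distortion in this scalar channel is

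$$D(s)=\frac1\Omega\inf_T\max\{\mathbb P(X\ne0,T=0),\ \mathbb P(X=0,T=1)\},$$

where $T$ ranges over randomized binary functions of $Y_s$. The function $D$ is continuous and nonincreasing, and it goes from $1-\Omega$ to $0$.

The *state evolution map* is the increasing function

$$\Psi(v)=M\Big(\frac{\rho}{\sigma^2+v}\Big). \tag{3}$$

Let $v_{\rm AMP}$ be its largest fixed point, and let $s_{\rm AMP}=\rho/(\sigma^2+v_{\rm AMP})$.

We call a fixed point *stable* if $\Psi(v)>v$ on an interval immediately below it. With $s=\rho/(\sigma^2+v)$, this inequality reads $s(\sigma^2+M(s))>\rho$. By Sard's theorem, $v_{\rm AMP}$ is therefore stable for almost every $\rho$.

For $\alpha\in(0,1-\Omega)$, let $s_\alpha=\min\{s:D(s)\le\alpha\}$ and

$$\rho_{\rm AMP}(\alpha)=\max_{0\le s\le s_\alpha}s\big(\sigma^2+M(s)\big). \tag{4}$$

This is the AMP rate of [2, Theorem 6], with the optimal scalar test in place of magnitude thresholding.

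### B. Sampling Rate vs. Communication

**Theorem 1 (Necessary Condition).** *Let $v_0>0$ satisfy $\Psi(v_0)>v_0$, and let $v_+$ be the smallest fixed point of $\Psi$ above $v_0$. Put $s_0=\rho/(\sigma^2+v_0)$ and $s_+=\rho/(\sigma^2+v_+)$. Suppose that*

$$\max_l\rho_l\cdot\log(1+\sigma^{-2})<\int_{s_0}^\infty\big(M(s)-v_0\big)_+\,ds. \tag{5}$$

*Then for every $\varepsilon>0$ there is a $c>0$ such that, for all large $n$, every protocol of cost at most $cn^2$ satisfies*

$$\mathbb P\Big(\tfrac1n|x-\hat x|^2\le v_+-\varepsilon\ \text{ or }\ d(K,\hat K)\le D(s_+)-\varepsilon\Big)\le e^{-cn}. \tag{6}$$

The right side of (5) is positive, so (5) holds for equal shares once $L$ exceeds an explicit constant. If $v_{\rm AMP}$ is stable, we may choose $v_0$ so that $v_+=v_{\rm AMP}$. The next theorem then shows that both error levels in (6) are exact.

**Theorem 2 (Sufficient Conditions).** *Let $L$ and the shares $\rho_l$ be arbitrary.*

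*(a) For every $\varepsilon>0$, a protocol of cost $O(n)$ attains squared error at most $v_{\rm AMP}+\varepsilon$ and distortion at most $D(s_{\rm AMP})+\varepsilon$, with probability tending to one.*

*(b) Suppose a centralized estimator attains given error levels with probability tending to one at some noise level $\sigma'>\sigma$. Then a protocol of cost $O(n^2)$ does so at noise level $\sigma$.*

**Theorem 3 (Sharp Threshold).** *Fix $\alpha\in(0,1-\Omega)$, and let the sensors have equal shares.*

*(a) If $\rho>\rho_{\rm AMP}(\alpha)$, then for every $L$ and $\varepsilon>0$, distortion $\alpha+\varepsilon$ is attained with $O(n)$ bits and probability tending to one.*

*(b) If $\rho<\rho_{\rm AMP}(\alpha)$, there are $\varepsilon>0$ and $L_0$ with the following property. For each $L\ge L_0$ there is a $c>0$ such that, for large $n$, every protocol of cost at most $cn^2$ attains distortion $\alpha+\varepsilon$ with probability at most $e^{-cn}$.*

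**Corollary 1 (Streaming).** *For every $v_0>0$ with $\Psi(v_0)>v_0$ and every $\varepsilon>0$, there is a $c>0$ such that (6) holds, for large $n$, for all streaming algorithms with $pS\le cn^2$. In particular, if $\rho<\rho_{\rm AMP}(\alpha)$ and $c$ is small enough, these algorithms attain distortion $\alpha$ with exponentially small probability. If $\rho>\rho_{\rm AMP}(\alpha)$, distortion $\alpha+\varepsilon$ is attained with probability tending to one using $p=O(1)$ and $S=O(n\log n)$.*

### C. Illustration of Results

Let $X$ equal $\Omega^{-1/2}$ with probability $\Omega$ and zero otherwise. Put $\bar s=2\Omega\log(1/\Omega)$, and let $\Omega\to0$ after $n\to\infty$. Given $X\neq0$, the posterior odds of that event in the scalar channel are

$$\frac{\Omega}{1-\Omega}\exp\Big(\frac{s}{2\Omega}+\sqrt{s/\Omega}\,Z\Big).$$

They tend to zero when $s/\bar s$ stays bounded below one. In that range, $M(s)\to1$ and $D(s)\to1$.

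Take $\rho=\beta\bar s$ with $0<\beta<1$, and take $v_0=\sqrt\beta$. The integral in (5) is at least $(1-o(1))(1-\sqrt\beta)^2\bar s$. So for small $\Omega$, protocols of cost $o(n^2)$ among $L$ equal sensors miss nearly the whole support whenever

$$\beta\log(1+\sigma^{-2})<L(1-\sqrt\beta)^2 .$$

The centralized squared error tends to zero in this limit once the left side exceeds one [24]. For $\sigma^{-2}=10^6$, $\beta=0.075$ and $L=2$, the two sides are about $1.036$ and $1.055$. Thus two sensors can together determine nearly the whole support, yet find almost none of it with subquadratic communication.

The results have limits. Some condition like (5) is necessary, since a single sensor can run the exhaustive decoder, but we do not claim that (5) is the weakest one. The constant $c$ is not explicit. We also prove nothing about the running time of an algorithm that stores all of $\Phi$.

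## IV. ANALYSIS

### A. Proof of Theorem 1

The proof has two parts. The first concerns a fixed moment in the protocol. If every sensor is still uncertain about $x$, then the board says no more about a typical entry than a scalar Gaussian channel does. The second part uses this to show that a slowly varying measure of uncertainty has a forbidden interval, which it would have to cross for the protocol to succeed.

A sequence of events is *rare* if its probability is at most $e^{-c'n}$ for some $c'>0$ and all large $n$. The letter $C$ denotes constants that do not depend on $n$. We pass to subsequences without changing notation.

**1) Blurring the matrix.** Put $v^\circ=v_+-\varepsilon$ and $\alpha^\circ=D(s_+)-\varepsilon$. Choose $v_1\in[v_0,v_+)$ close enough to $v_+$ that, with $s_1=\rho/(\sigma^2+v_1)$,

$$\Psi(v)>v\ \text{ on }[v_0,v_1],\qquad M(s_1)>v^\circ,\qquad D(s_1)>\alpha^\circ. \tag{7}$$

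Suppose the theorem is false. Then, along a subsequence, there are protocols of cost $B=o(n^2)$ for which the event in (6) has probability $e^{-o(n)}$. Fix the public randomness at a favorable value, and pad the board to exactly $B\ge n$ bits.

Take a small $\delta>0$. Consider data $y'=\Phi'x+\sigma'w$ from model (2), with $\sigma'^2=(\sigma^2-\delta)/(1+\delta)$. The sensors privately generate the blocks of an independent copy $G$ of $\Phi'$. They then run the given protocol on

$$\Phi=\frac{\Phi'+\sqrt\delta\,G}{\sqrt{1+\delta}},\qquad y=\sqrt{1+\delta}\,y'.$$

Given $(x,\Phi)$, this $y$ is Gaussian with mean $\Phi x$ and covariance $(\sigma^2+\delta(|x|^2/n-1))I$.

Suppose that $\big||x|^2/n-1\big|\le\varepsilon'$ and $|y-\Phi x|^2\le2m\sigma^2$. Then this density and the original one differ by a factor of at most $e^{C\varepsilon'n}$. Failure of these two conditions is rare in the original model. Since $\varepsilon'$ is arbitrary, the success probability is still $e^{-o(n)}$.

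For small $\delta$, the strict inequalities (5) and (7) remain true with $\sigma'$ in place of $\sigma$, where $v_0,v_1,v^\circ,\alpha^\circ$ are kept fixed. We drop the primes. From now on the model is (2), its law is $P$, and *sensor $l$ uses $\Phi_l$ only through $\Phi_l+\sqrt\delta\,G_l$.*

Group the conditional probabilities of the bits by writer, and average over the $G_l$. This gives

$$P(\Pi=\pi\mid x,\Phi,y)=\prod_l\kappa_l^\pi(\Phi_l,y_l),\qquad \kappa^\pi_l(\Phi_l,y_l)=\mathbb E_{G_l}\,k_l^\pi(\Phi_l+\sqrt\delta\,G_l,y_l), \tag{8}$$

with $0\le k_l^\pi\le1$. In particular, the blocks $(\Phi_l,y_l)$ are independent given $(x,\Pi)$.

Define $\hat G_l=\mathbb E_{G_l}[G_lk_l^\Pi]/\kappa_l^\Pi$. It is a function of $(\Phi_l,y_l,\Pi)$ and equals $\mathbb E[G_l|\Phi,y,\Pi]$. We have

$$\nabla_{\Phi_l}\log\kappa_l^\Pi=\frac n{\sqrt\delta}\,\hat G_l,\qquad \frac n2\|\hat G_l\|_F^2\le\log\frac1{\kappa_l^\Pi}. \tag{9}$$

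The identity comes from differentiating the Gaussian kernel. For the inequality, Jensen gives $e^{\langle\Lambda,\hat G_l\rangle}\le e^{\|\Lambda\|_F^2/2n}/\kappa_l^\Pi$, and we take $\Lambda=n\hat G_l$.

There are at most $2^B$ boards, so $P(\kappa_l^\Pi\le2^{-B}e^{-t})\le e^{-t}$. It follows that each variable $W$ in the list

$$|x|^2/n,\qquad |w|^2/n,\qquad \|\Phi\|^2,\qquad \|\hat G_l\|^2,\qquad n\|\hat G_l\|_F^2/B \tag{10}$$

satisfies $P(W>t)\le e^{-nt/C}$ for $t\ge C$. For the first three this is standard. For the fourth, use Jensen's inequality and the corresponding exponential moment of $\|G_l\|^2$.

All these facts, and Lemmas 1–4 below, also apply when the protocol is stopped after a deterministic number of bits.

**2) A soft form of conditioning.** We need to condition on unlikely events without disturbing the conditional law of a single entry of $x$.

**Lemma 1.** *Let $E$ be an event determined by $(x,\Pi)$, with $P(E)=e^{-o(n)}$. There is a law $\tilde P$, with density proportional to a function $\omega(x,\Pi)$ relative to $P$, such that:*

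*(i) $\tilde P\le e^{o(n)}P$. Hence rare events remain rare, and the variables in (10) have bounded moments of every order.*

*(ii) Changing one entry of $x$ multiplies $\omega$ by $1+o(1)$, uniformly.*

*(iii) $\tilde P$-almost surely there is an $x'$ with $(x',\Pi)\in E$ and $|x'|^2\le Cn$. It can be chosen so that, in $\tilde P$-probability, it differs from $x$ in $o(n)$ entries and $|x-x'|^2=o(n)$.*

*Proof.* For each integer $j\ge1$, failure of

$$\frac1n\sum_ix_i^2\mathbf 1\{|x_i|>j\}\le\mathbb E\big[X^2\mathbf 1\{|X|>j\}\big]+\frac1j \tag{11}$$

is rare, by the Chernoff bound. Shrink $E$ so that (11) holds on it for all $j\le j_n$, where $j_n\to\infty$ slowly. Shrink it further so that each section $E_\pi=\{x:(x,\pi)\in E\}$ is compact. This can be done while keeping $P(E)=e^{-o(n)}$.

Choose $\lambda\to0$ with $\lambda n\to\infty$ and $\log(1/P(E))=o(\lambda n)$. Put

$$\omega(x,\pi)=\exp\{-\lambda\,d_H(x,E_\pi)\},$$

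where $d_H$ is Hamming distance, and put $\omega=0$ if $E_\pi$ is empty.

Since $\mathbf 1_E\le\omega\le1$, (i) holds. Property (ii) is immediate. For $t>0$,

$$\tilde P\big(d_H(x,E_\Pi)>tn\big)\le e^{-\lambda tn}/P(E)\to0 .$$

Let $x'$ be a nearest point of $E_\Pi$. By (11), applied to $x$ and to $x'$, the $o(n)$ entries where they differ carry energy $o(n)$. ∎

Under $\tilde P$, order symbols for random quantities are meant in probability unless stated otherwise.

Next we add weak side information $\xi=\sqrt r\,x+Z'$, where $Z'$ is an independent standard Gaussian vector. The protocol does not see it. Let $\nu_l$ be the law of $x$ given $(\Phi_l,y_l,\Pi,\xi)$ under $\tilde P$. Let $\Sigma_l$ be its covariance, and put

$$u_l=\tfrac1n\operatorname{tr}\Sigma_l .$$

This is the uncertainty that remains for sensor $l$.

For a Gaussian channel, $\frac{d}{dr}\tilde{\mathbb E}\operatorname{tr}\Sigma_l=-\tilde{\mathbb E}\|\Sigma_l\|_F^2$ [18], [23]. Integrate this over $0\le r\le\sqrt B/n$, and use $\tilde{\mathbb E}|x|^2\le Cn$. We obtain a deterministic $r=o(1)$ such that

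$$\sum_l\tilde{\mathbb E}\|\Sigma_l\|_F^2\le Cn^2/\sqrt B. \tag{12}$$

Fix this $r$.

**3) The progress function.** Choose $h>0$ with $M(s_0+h)=v_0$, and put

$$C_*=\tfrac12\max_l\rho_l\log(1+\sigma^{-2}),\qquad\theta_0=\tfrac12hv_0+C_*,\qquad\theta_1=I(s_0+h)-I(s_0).$$

Condition (5) says exactly that $\theta_0<\theta_1$.

Let $q_\pi$ be the law of $\sqrt h\,x+Z$ given $\Pi=\pi$ under $P$, where $Z$ is a new standard Gaussian vector. Define

$$f(x,\pi)=\tfrac1n\,\mathrm{KL}\big(\mathcal N(\sqrt h\,x,I)\,\|\,q_\pi\big).$$

This measures how much a further observation of $x$ would tell a reader of the board. It satisfies

$$\Big|\sqrt{1+2f(x,\pi)}-\sqrt{1+2f(x',\pi)}\Big|\le\sqrt{h/n}\,|x-x'|. \tag{13}$$

To see this, let $F(z)=-\log\int e^{-|z-\sqrt hx|^2/2}P(dx|\pi)$. Jensen's inequality gives $|\nabla F|^2\le2F$, so $\sqrt{2F}$ is 1-Lipschitz. Since $n(1+2f(x,\pi))=2\,\mathbb E_ZF(\sqrt hx+Z)$, Minkowski's inequality gives (13).

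**Lemma 2.** *If $E\subset\{f\ge\theta_0\}$, then $u_l\ge v_0-o(1)$ under $\tilde P$, for every $l$.*

*Proof.* Form a law $Q$ from $P$ as follows. Replace $y_l$ by an independent $\mathcal N(0,(1+\sigma^2)I)$ vector, replace $\xi$ by an independent standard Gaussian vector, and run the same protocol. By (8), under $Q$ the signal is independent of $(\Phi_l,y_l,\xi)$ given $\Pi$.

The protocol's factors cancel in $dP/dQ$. Hence, under $\tilde P$,

$$\log\frac{dP}{dQ}=\frac{m_l}2\log(1+\sigma^{-2})-\frac{|w_l|^2}2+\frac{|y_l|^2}{2(1+\sigma^2)}+\sqrt r\langle\xi,x\rangle-\frac{r|x|^2}2\le nC_*+o(n).$$

By Lemma 1(i), the same bound holds for $\log(d\tilde P/dQ)$.

The density $d\nu_l/dQ(\cdot|\Pi)$ equals $d\tilde P/dQ$ divided by the likelihood ratio of the marginals of $(\Phi_l,y_l,\Pi,\xi)$. That marginal ratio is below $e^{-t}$ with $\tilde P$-probability at most $e^{-t}$. Also, $dQ(\cdot|\Pi)/dP(\cdot|\Pi)$ has $P$-mean at most one, so for each $t>0$ it is rare for this density to exceed $e^{tn}$. Therefore, for every $t>0$, the set

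$$\mathcal S=\Big\{x:\ \log\frac{d\nu_l}{dP(\cdot|\Pi)}(x)\le n(C_*+t),\quad f(x,\Pi)\ge\theta_0-t\Big\}$$

has $\nu_l(\mathcal S)=1-o(1)$. For the condition on $f$ we used (13) and Lemma 1(iii).

Let $\nu'$ be $\nu_l$ conditioned on $\mathcal S$. The quantity $n\int f\,d\nu'$ is the sum of two terms. One is the mutual information of the channel $x\mapsto\sqrt hx+Z$ with input $\nu'$, which is at most $\frac h2\operatorname{tr}\operatorname{Cov}(\nu')$. The other is the divergence of its output law from $q_\Pi$, which is at most $\mathrm{KL}(\nu'\|P(\cdot|\Pi))$. Thus

$$\theta_0-t\le\frac{h\,u_l}{2\nu_l(\mathcal S)}+C_*+t-\frac1n\log\nu_l(\mathcal S).$$

Since $t$ is arbitrary, the lemma follows. ∎

**4) Noise that the board cannot reveal.** If all other entries of $x$ were known, the data would give an observation of $x_i$ with SNR close to $\gamma=\rho/\sigma^2$. The noise in that observation is the $i$th entry of

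$$\eta=\Phi^Tw/\sigma .$$

The next lemma shows that a definite part of this noise stays independent of the board. This is the step that needs $B=o(n^2)$.

For each $l$, draw $J$ *replicas* $x_l^1,\dots,x_l^J$ from $\nu_l$, using new independent randomness. Let $\bar x_l$ be their average.

**Lemma 3.** *Suppose $u_l\ge v_0-o(1)$ for all $l$, and let $J\to\infty$ slowly enough. Then $|x-\bar x_l|^2/n=u_l+o(1)$. Moreover, on an extension of the probability space, there is a $\sigma$-field $\mathcal G$, containing $x$, $\Pi$, $\xi$ and all the replicas, such that*

$$\eta=U+\Gamma+o(\sqrt n).$$

*Here $U$ is $\mathcal G$-measurable, $\Gamma$ is a centered Gaussian vector given $\mathcal G$, and*

$$\frac1n\sum_i\big|\operatorname{Var}(\Gamma_i|\mathcal G)-(\gamma-s)\big|=o(1),\qquad s=\sum_l\frac{\rho_l}{\sigma^2+u_l}. \tag{14}$$

*Proof.* First keep $J$ fixed, and put $b=J/(J+1)$. Fix a sensor and drop its index from $\Phi,y,w,\nu,\Sigma,u,\kappa,\hat G$ and the replicas. Put $x^0=x$ and $\Delta=x-\bar x$. Given $(\Phi,y,\Pi,\xi)$, the vectors $x^0,\dots,x^J$ are i.i.d. with law $\nu$. Let $x^*$ be one more such vector.

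*Geometry of the replicas.* Let $z$ be the mean of $\nu$. For $j\ne j'$, the conditional second moment of $\langle x^j-z,x^{j'}-z\rangle$ is $\|\Sigma\|_F^2$. That of $\langle z,x^j-z\rangle$ is at most $|z|^2\|\Sigma\|_F$. By (12), both inner products are $o(n)$. Since $|x^j|^2/n\to1$ in mean, we also have $|x^j-z|^2/n=u+o(1)$. Therefore, up to errors $o(1)$,

$$\frac{\langle x^0,\Delta\rangle}n=u,\qquad\frac{\langle x^j,\Delta\rangle}n=-\frac uJ\ \ (j\ge1),\qquad\frac{\langle x^*,\Delta\rangle}n=0,\qquad\frac{|\Delta|^2}n=\frac ub. \tag{15}$$

By Lemma 1(i), these errors tend to zero in every $L^p$.

*The board does not see the direction $\Delta$.* The matrix $\hat G$ is a function of $(\Phi,y,\Pi)$. So by (10), (12) and Hölder's inequality,

$$\tilde{\mathbb E}|\hat G\Delta|^2\le2\,\tilde{\mathbb E}\operatorname{tr}(\hat G\Sigma\hat G^T)\le2\,\tilde{\mathbb E}\big[\|\hat G\|\,\|\hat G\|_F\|\Sigma\|_F\big]\le C\sqrt n\,B^{1/4}=o(n). \tag{16}$$

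*The conditional law of the matrix.* By (8),

$$\nu(dx)=\frac{e^{-|y-\Phi x|^2/2\sigma^2}\,\mu(dx)}{\mathcal Z(\Phi,y)},$$

where the measure $\mu$ depends only on $(\Pi,\xi)$. It collects the prior, the weight $\omega$, the likelihood of $\xi$, and the other sensors' factors integrated over their data. Given $(x^0,\dots,x^J,y,\Pi,\xi)$, the matrix therefore has the smooth positive density

$$\mathsf p(\Phi)\ \propto\ e^{-n\|\Phi\|_F^2/2}\,\kappa^\Pi(\Phi,y)\,\mathcal Z(\Phi,y)^{-J}\prod_{j=0}^Je^{-|y-\Phi x^j|^2/2\sigma^2}.$$

Put $a=\Phi\Delta$. Differentiating and using (9) gives

$$\frac{(\nabla_\Phi\log\mathsf p)\Delta}n=-a+\frac{\hat G\Delta}{\sqrt\delta}+\sum_{j=0}^J\frac{y-\Phi x^j}{\sigma^2}\frac{\langle x^j,\Delta\rangle}n-J\int\frac{y-\Phi x^*}{\sigma^2}\frac{\langle x^*,\Delta\rangle}n\,\nu(dx^*).$$

Each residual has the same law as $\sigma w$. By (15) and (16), with an error that is $o(\sqrt n)$ in $L^2$,

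$$\frac{(\nabla_\Phi\log\mathsf p)\Delta}n=-\Big(1+\frac u{\sigma^2}\Big)a+o(\sqrt n). \tag{17}$$

*Gaussian approximation.* The event $\Delta=0$ has vanishing probability, and we ignore it. Write

$$\Phi=\Phi_\perp+\frac{a\Delta^T}{|\Delta|^2},\qquad \Phi_\perp\Delta=0 .$$

Let $\mathcal G_l$ be generated by $(x^0,\dots,x^J,y,\Pi,\xi,\Phi_\perp)$. The conditional density $\mathsf p_l$ of $a$ given $\mathcal G_l$ has score $(\nabla_\Phi\log\mathsf p)\Delta/|\Delta|^2$. Define the $\mathcal G_l$-measurable number

$$\tau=\frac{|\Delta|^2/n}{1+b|\Delta|^2/(n\sigma^2)} .$$

Then (15) and (17) give $\tilde{\mathbb E}|\tau\nabla\log\mathsf p_l(a)+a|^2=o(n)$.

The Gaussian log-Sobolev and transport inequalities [25] together state that every smooth positive density $\mathsf q$ satisfies

$$W_2^2\big(\mathsf q,\mathcal N(0,\tau I)\big)\le\int|\tau\nabla\log\mathsf q(a)+a|^2\,\mathsf q(a)\,da,$$

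where $W_2$ is the quadratic Wasserstein distance. Apply this conditionally on $\mathcal G_l$. From $(\mathcal G_l,a)$ and new randomness, we can then construct a standard Gaussian vector $N_l$, independent of $\mathcal G_l$, with

$$a=\sqrt\tau\,N_l+o(\sqrt n).$$

*Returning to the noise.* Put $b'=\langle x,\Delta\rangle/|\Delta|^2=b+o(1)$ and $e=y-\Phi_\perp x$. Both are $\mathcal G_l$-measurable, $|e|=O(\sqrt n)$, and $\sigma w=e-b'a$. Hence

$$\sigma\Phi^Tw=\Phi_\perp^Te-b'\Phi_\perp^Ta+\frac{\Delta}{|\Delta|^2}\langle a,e-b'a\rangle .$$

The last inner product equals $-b'\tau m_l+o(n)$, and $|\Delta|^{-1}=O(n^{-1/2})$. So $\Phi^Tw/\sigma$ is the sum of a $\mathcal G_l$-measurable vector, an error $o(\sqrt n)$, and

$$\Gamma^{(l)}=-\frac{b'\sqrt\tau}{\sigma^2}\,\Phi_\perp^TN_l .$$

The squared column norms of $\Phi$ differ from $\rho_l$ by $o(1)$ on average, because a fixed average deviation is rare. The same holds for $\Phi_\perp$, since $\|\Phi-\Phi_\perp\|_F\le\|\Phi\|$. In the same averaged sense, the conditional variances of the entries of $\Gamma^{(l)}$ are

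$$\frac{b^2\tau\rho_l}{\sigma^4}+o(1)=b\,\rho_l\Big(\frac1{\sigma^2}-\frac1{\sigma^2+u_l}\Big)+o(1).$$

*Combining the sensors.* Given $(x,\Pi,\xi)$, the blocks are independent under $\tilde P$, and so are the objects constructed from them. Each $\mathcal G_l$ contains $(x,\Pi,\xi)$. Thus $N_1,\dots,N_L$ are independent of one another and of $\mathcal G=\bigvee_l\mathcal G_l$.

Sum over $l$. Finally, let $J\to\infty$ by a diagonal argument, so that $b\to1$. ∎

**5) Comparison with a scalar channel.** Let $i$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Write $x_{-i}$ for the other entries of $x$.

**Lemma 4.** *Suppose $E\subset\{f\ge\theta_0\}$. Let $T_n$ be a function of $(i,x_{-i},\Pi)$, with values in a fixed Polish space, whose laws under $\tilde P$ are tight. Then every subsequential limit law of $(x_i,T_n)$ is that of a pair $(X,T)$ in which $T$ is a randomized function of $Y_{s_1}$.*

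*Proof.* Lemmas 2 and 3 apply. Enlarge $T_n$ by the vector $\mathbf u=(u_1,\dots,u_L)$ and by the $i$th entries of $\bar x_1,\dots,\bar x_L$. Pass to a joint weak limit $(X,\eta,U,T)$ of $(x_i,\eta_i,U_i,T_n)$. We keep the names $\mathbf u$ and $s$ for the limiting quantities. Then $u_l\ge v_0$ and $0<s<\gamma$. The limit has three properties.

(a) *$X$ has the prior law, $\eta\sim\mathcal N(0,\gamma)$, and $X,\eta,\mathbf u$ are independent.* Under $P$, given $(x,w)$, the $\eta_i$ are i.i.d. $\mathcal N(0,|w|^2/(n\sigma^2))$. So a fixed deviation in the empirical average of any bounded continuous function of $(x_i,\eta_i)$ is rare. The same is then true under $\tilde P$. Since $\mathbf u$ does not depend on $i$, the claim follows.

(b) *$\eta=U+\sqrt{\gamma-s}\,N$, where $N\sim\mathcal N(0,1)$ is independent of $(X,U,T)$.* This follows from Lemma 3. Each $u_l$ is within $o(1)$ of the $\mathcal G$-measurable variable $|x-\bar x_l|^2/n$, and the rest of $T_n$ is determined by $\mathcal G$ and $i$.

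(c) *$X$ and $T$ are independent given $\zeta=\gamma X+\eta$.* Condition on $(i,x_{-i},\Phi,y,\Pi,\xi)$ and on the replicas. These determine $T_n$, and the replicas add no information about $x$. The conditional law of $x_i$ has density, relative to the prior, proportional to

$$t\mapsto\omega\big((t,x_{-i}),\Pi\big)\exp(t\zeta_i-t^2\gamma_i/2).$$

Here, with $c_i$ the $i$th column of $\Phi$,

$$\gamma_i=\frac{|c_i|^2}{\sigma^2}+r=\gamma+o(1),\qquad\zeta_i=\eta_i+\frac{|c_i|^2}{\sigma^2}x_i+\sqrt r\,\xi_i=\eta_i+\gamma x_i+o(1).$$

By Lemma 1(ii), the factor $\omega$ changes this law by $o(1)$ in total variation. The remaining kernel is continuous in $(\zeta_i,\gamma_i)$. In the limit, the law of $X$ given $(\zeta,T)$ therefore depends only on $\zeta$.

Now condition on $\mathbf u$. By (a), (b) and characteristic functions, $U$ is $\mathcal N(0,s)$ and independent of $X$. Thus

$$R=sX+U$$

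is a Gaussian observation of $X$ with SNR $s$. Also $\zeta-R=(\gamma-s)X+\sqrt{\gamma-s}\,N$, which is independent of $(R,T)$ given $X$.

For a bounded function $g$, let $k(t,\cdot)=\mathbb E[g(T)\mid X=t,R=\cdot\,]$. Given $X=t$ and $\zeta$, the law of $R$ is $\mathcal N(s\zeta/\gamma,\ s(\gamma-s)/\gamma)$, whatever the value of $t$. So $\mathbb E[g(T)|X=t,\zeta]$ is a fixed Gaussian convolution of $k(t,\cdot)$, evaluated at $s\zeta/\gamma$.

By (c), this convolution is the same for almost every $t$. Gaussian convolution is injective on bounded functions, so $k(t,\cdot)$ is also the same for almost every $t$. Hence, given $\mathbf u$, the statistic $T$ is a randomized function of $R$.

It remains to bound $s$. The statistic $T$ contains the limit $\bar X_l$ of the $i$th entry of $\bar x_l$. By Lemma 3 and Fatou's lemma, $\mathbb E[(X-\bar X_l)^2|\mathbf u]\le u_l$. It follows that $u_l\ge M(s)$ for every $l$. With $u_{\min}=\min_lu_l$, (14) gives

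$$u_{\min}\ge M(s)\ge\Psi(u_{\min}).$$

Since $u_{\min}\ge v_0$, (7) forces $u_{\min}>v_1$. Therefore $s\le s_1$. As $\mathbf u$ is independent of $X$, the pair $(\mathbf u,R)$ can be simulated from $Y_{s_1}$, and so can $T$. ∎

**6) The forbidden interval.** Fix $\theta\in(\theta_0,\theta_1)$. Let $\Pi_t$ be the first $t$ bits of the board, and let $f_t$ be the progress function of this prefix, evaluated at $(x,\Pi_t)$.

**Lemma 5.** *The event $\{f_B<\theta_0\}$ is rare.*

*Proof.* We first show that

$$\max_{t\le B}P(\theta_0\le f_t\le\theta)\ \text{ is exponentially small.} \tag{18}$$

Suppose not. Along a subsequence, stop the protocol at a maximizing $t$, and apply Lemma 1 with $E=\{\theta_0\le f\le\theta\}$.

By (13) and Lemma 1(iii), $f\le\theta+o(1)$ in probability and $f\le C(1+|x|^2/n)$ almost surely. Hence $\tilde{\mathbb E}f\le\theta+o(1)$.

For a lower bound, recall that the true output law minimizes the average divergence. With mutual informations taken under $\tilde P$,

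$$n\,\tilde{\mathbb E}f\ \ge\ I(x;\sqrt hx+Z\mid\Pi)\ \ge\ \sum_iI(x_i;\sqrt hx_i+Z_i\mid x_{-i},\Pi).$$

The second inequality uses the chain rule and the fact that conditioning reduces differential entropy.

Let $T_n$ be the conditional law of $x_i$ given $(i,x_{-i},\Pi)$. These random measures are tight, and in any limit $T$ is the law of $X$ given $T$. Mutual information is lower semicontinuous in the input law. Let $Y_h'$ be a new observation of $X$ with SNR $h$. Then Lemma 4 gives, along a subsequence,

$$\liminf\tilde{\mathbb E}f\ \ge\ I(X;Y_h'|T)\ \ge\ I(X;Y'_h|Y_{s_1})=I(s_1+h)-I(s_1)\ \ge\ \theta_1 .$$

The last step holds because $I$ is concave and $s_1\le s_0$. This contradicts $\theta<\theta_1$, and (18) follows.

At time zero, $f_0$ is an average of i.i.d. nonnegative variables with mean $I(h)\ge\theta_1$. So $\{f_0\le\theta\}$ is rare.

Let $p_t$ be the conditional probability, given $\Pi_t$, of the bit that is written next. The posterior of $x$ grows by a factor of at most $1/p_t$, so

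$$f_{t+1}\ge f_t-\tfrac1n\log(1/p_t).$$

A drop of more than $\theta-\theta_0$ at a given step therefore has probability at most $2e^{-n(\theta-\theta_0)}$.

To end below $\theta_0$, the sequence $f_t$ must start at or below $\theta$, visit $[\theta_0,\theta]$, or jump over that interval. A union bound over the $B\le n^2$ steps completes the proof. ∎

**7) Conclusion.** By assumption and Lemma 5, one of the events

$$\{|x-\hat x|^2\le nv^\circ,\ f_B\ge\theta_0\},\qquad\{d(K,\hat K)\le\alpha^\circ,\ f_B\ge\theta_0\}$$

has probability $e^{-o(n)}$ along a subsequence. Take it as $E$. By Lemma 1(iii), the corresponding error bound holds under $\tilde P$ up to $o(1)$.

In the first case, apply Lemma 4 with $T_n=\hat x_i$, which is tight because $|\hat x|^2\le Cn$. Fatou's lemma gives $M(s_1)\le v^\circ$.

In the second case, use $T_n=\mathbf 1\{i\in\hat K\}$. Carry the indicator $\mathbf 1\{x_i=0\}$ along in the weak limit. It converges to $\mathbf 1\{X=0\}$, because the empirical law of $(x_i,\mathbf 1\{x_i=0\})$ concentrates exponentially. We obtain $D(s_1)\le\alpha^\circ$.

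Both conclusions contradict (7). This proves Theorem 1. ∎

### B. Proof of Theorem 2

(a) Starting from $x^0=0$ and $b_0=0$, AMP computes

$$z^t=y-\Phi x^t+b_tz^{t-1},\qquad r^t=x^t+\frac nm\Phi^Tz^t,\qquad x^{t+1}=g_t(r^t).$$

Here $g_t$ acts entrywise, and $b_{t+1}=\frac1m\sum_ig_t'(r_i^t)$.

For Lipschitz $g_t$ and fixed $t$, the empirical law of $(x_i,r_i^t)$ converges almost surely, with second moments, to that of $(X,X+\tau_tZ)$ [6, Theorem 1]. The variances satisfy

$$\tau_0^2=\frac{\sigma^2+1}\rho,\qquad\tau_{t+1}^2=\frac{\sigma^2+\mathbb E(g_t(X+\tau_tZ)-X)^2}\rho .$$

The iterates of $\Psi$ started at $1$ decrease to $v_{\rm AMP}$. Choose each $g_t$ to have two bounded derivatives and to approximate the scalar posterior mean in $L^2$. After a fixed number of steps, $\tau_t^{-2}$ is then as close to $s_{\rm AMP}$ as we wish.

Output $x^{t+1}$. Place each $i$ in $\hat K$ independently with probability $\vartheta(r_i^t)$, where $\vartheta$ is a Lipschitz approximation to a nearly optimal scalar test. These outputs have the required accuracy.

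Sensor $l$ can maintain its own block $z_l^t$. It only needs to publish $\Phi_l^Tz_l^t$, which has norm at most $C\sqrt n$ with probability tending to one. It writes the nearest point of a $\delta\sqrt n$-net of that ball, at a cost of $O(n\log(C/\delta))$ bits.

On the event that $\|\Phi\|$ and $|y|/\sqrt n$ are bounded, induction over the fixed number of steps shows that rounding changes each iterate by at most $C\delta\sqrt n$. A small constant $\delta$ proves (a).

(b) Choose $\delta,\lambda>0$ with $\delta+(1+\delta)\sigma^2+\lambda=\sigma'^2$. Let $G$ and $w'$ be independent copies of $\Phi$ and $w$, and put

$$\Phi'=\frac{\Phi+\sqrt\delta\,G}{\sqrt{1+\delta}},\qquad y'=\sqrt{1+\delta}\,y+\sqrt\lambda\,w'.$$

With public randomness, a channel with mutual information $H$ bits can be simulated exactly at expected cost at most $H+\log_2(H+1)+5$ bits [26]. The sensors use this, entry by entry, to publish $(\Phi',y')$. The cost is at most $Cn^2$ with probability tending to one, by the law of large numbers for the matrix and Markov's inequality for the samples. The protocol stops if this budget is exceeded.

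Given $(x,\Phi')$, the vector $y'$ is Gaussian with mean $\Phi'x$ and variance $\sigma'^2+\delta(|x|^2/n-1)$ per entry. The second term is $O(n^{-1/2})$ in probability. So this model is contiguous to (2) at noise level $\sigma'$, and the centralized estimator succeeds on it with probability tending to one. ∎

### C. Proofs of Theorem 3 and Corollary 1

Fixed points of $\Psi$ correspond to solutions of $s(\sigma^2+M(s))=\rho$. If $\rho>\rho_{\rm AMP}(\alpha)$, there is no solution with $s\le s_\alpha$. Then $D(s_{\rm AMP})\le\alpha$, and Theorem 2(a) applies.

If $\rho<\rho_{\rm AMP}(\alpha)$, let $s'$ be the infimum of the set $\{s:s(\sigma^2+M(s))>\rho\}$. Then $s'<s_\alpha$, and $s'\sigma^2<\rho$ because $M(s')>0$. Choose $s_0$ in this set, close to $s'$, and put $v_0=\rho/s_0-\sigma^2>0$. Then $\Psi(v_0)>v_0$ and $s_+<s_0<s_\alpha$, so $D(s_+)>\alpha$. Condition (5) holds for all large $L$, and Theorem 1 gives Theorem 3(b).

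For Corollary 1, cut the stream into $L$ consecutive equal blocks, with $L$ a constant large enough for (5). Each sensor runs the algorithm on its block and writes the resulting state on the board. This simulates $p$ passes with $LpS$ bits, so Theorem 1 gives the lower bound.

Conversely, one AMP step takes one pass. The algorithm stores $x^t$, the residual vector and a running sum for $\Phi^Tz^t$, all rounded to precision $n^{-3}$. This takes $O(n\log n)$ bits, and the rounding error is controlled as in Theorem 2(a). ∎
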